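# Damping Noise-Folding in Polynomial Time under a Sharp Gap Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed sensing amplifies noise that is added to a sparse signal before measurement. Artina, Fornasier and Peter proved that, under the null space property and further assumptions, a point of low energy for a certain nonconvex functional preserves the noise level and identifies the large entries. No efficient method was shown to reach such a point. We obtain both conclusions from the null space property alone, using $2N$ linear programs and one convex program. The required order drops from $2k$ to $k+1$, and the required gap between signal and noise is smaller and asymptotically optimal among all decoders. For arbitrary gaps we improve the support error bound, and we determine the exponent of the decoding cost up to a constant factor, assuming the Exponential Time Hypothesis. For Gaussian matrices and Euclidean noise, a variant of the decoder asymptotically attains the best gap possible for any encoder.

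**Keywords:** noise folding, support identification, null space property, linear programming, optimal recovery.

## 1 Introduction

Consider the measurements $y=A(u+n)$, where $A\in\mathbb R^{m\times N}$, the vector $u$ is sparse, and $n$ is noise. If $n$ is white, the measurement process effectively multiplies its variance by $N/m$. This effect is called *noise folding* [AE].

Artina, Fornasier and Peter [AFP] studied a deterministic version of the problem. For $r>\eta>0$ and $1\le p\le2$ they introduced the class
$$
\mathcal S^p_{\eta,k,r}=\Big\{x\in\mathbb R^N:\ \#S_r(x)\le k,\ \sum_{i\notin S_r(x)}|x_i|^p\le\eta^p\Big\},\qquad S_r(x)=\{i:|x_i|>r\}.
$$
Given $y=Ax$ with $x$ in this class, a decoder has two tasks. It should identify $S_r(x)$. It should also *damp the noise folding*, that is, return a point of $\mathcal F(y)=\{z:Az=y\}$ that lies in the same class.

Let $1/p+1/q=1$ and $\kappa_p=(N-k)^{1/q}$. Suppose that $A$ has the null space property of order $2k$ with constant $\gamma<1$. The main theorem of [AFP] (Theorem 4 there, with $r$ in place of their $r+\epsilon$) concerns a point $x^*\in\mathcal F(y)$ and makes three more assumptions:

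- no point of $\mathcal F(y)$ has fewer large entries than $x$;
- a nonconvex "selective $p$-potential" is no larger at $x^*$ than at $x$;
- no entry of $x^*$ lies in the window where this potential is smoothed.

It concludes that $x^*\in\mathcal S^p_{\eta,k,r}$ and
$$
\#\big(S_r(x)\triangle S_r(x^*)\big)\le\Big(\frac{2\gamma\kappa_p\eta}{r-\eta}\Big)^p. \tag{1}
$$
In particular, the supports coincide when $r>r_S:=(1+2\gamma\kappa_p)\eta$. The point $x^*$ is sought by a heuristic, and the necessity of the gap condition is left open [AFP, Remarks 4 and 6].

Subsequent work on noise folding developed multi-penalty regularization [NP, GN, KMN]. The support guarantees of Grasmair and Naumova [GN] concern entrywise bounded noise and require an irrepresentability-type condition on each support.

Closer to our method are entrywise estimates. Nelson, Nguyễn and Woodruff [NNW] estimate each coordinate with an incoherent matrix, after subtracting an $\ell_1$-minimizer. Juditsky and Nemirovski [JN1, JN2] optimize linear contrasts to obtain computable risk bounds. Chen, Li, Tian and Zhu [CLTZ] study entrywise recovery with noise added after measurement. Under the null space property alone, the efficient decoders we know of have error bounds containing the factor $1/(1-\gamma)$. The decoder of Cohen, Dahmen and DeVore [CDD] avoids this factor by combinatorial search.

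Our decoder considers a whole polytope of linear estimates of $x_i$ and averages the largest and the smallest. The other large entries shift these two extremes by opposite amounts, so their influence cancels. Put
$$
\Theta_p(\theta)=\theta+\|(1,\theta)\|_q,\qquad r_*=\Theta_p(\gamma\kappa_p)\,\eta . \tag{2}
$$
The function $\Theta_p$ is increasing, and $1+\theta\le\Theta_p(\theta)<1+2\theta$ for $\theta>0$. Hence $r_*<r_S$. For $p=1$ we have $r_*=(1+\gamma)\eta$, whereas $r_S=(1+2\gamma)\eta$.

Our main result, Theorem 1, solves both tasks for $r\ge r_*$ with $2N$ linear programs and one convex program. It needs none of the three extra assumptions, and only the null space property of order $k+1$. Theorem 2 covers every $r>\eta$ and removes the exponent $p$ from (1), at cost $N^{O(1+D)}$, where $D=\gamma\kappa_p\eta/r$.

Section 2 collects the tools. Section 3 proves these two theorems and shows that $r_*$ is asymptotically optimal. Section 4 gives the matching computational lower bound. Section 5 treats Gaussian matrices and compares them with arbitrary encoders.

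## 2 Compressive sensing

Throughout, $1\le k\le N/2$. We write $x_T$ for the restriction of $x$ to $T$, and $x_{-i}$ for $x$ with its $i$-th entry deleted. The $\ell_p$-norm of $x$ after deleting its $k$ largest entries in modulus is $\sigma_k(x)_p$. By Hölder's inequality,
$$
\sigma_k(x)_1\le\kappa_p\,\sigma_k(x)_p,\qquad \sigma_k(x_{-i})_1\le\kappa_p\,\sigma_k(x_{-i})_p. \tag{3}
$$
The row space of $A$ is $\mathcal R(A)$. Unless stated otherwise, $C$ and $c$ denote positive absolute constants.

We measure the cost of our decoders by the number and size of the convex programs they solve. All of these are linear, except for program (7) below when $p>1$, which has one $\ell_p$-constraint, and the programs of Section 5.

**Definition 1 (Null space property).** The matrix $A$ has the *$(K,\gamma)$-NSP* if $\|z_T\|_1\le\gamma\|z_{T^c}\|_1$ whenever $z\in\ker A$ and $\#T\le K$.

We use the standard dual form of this property.

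**Lemma 1.** *Let $A$ have the $(K,\gamma)$-NSP, let $\#T\le K$, and let $b\in[-1,1]^T$. Then some $g\in\mathcal R(A)$ satisfies $g_T=b$ and $\|g_{T^c}\|_\infty\le\gamma$.*

*Proof.* By the NSP, $z_{T^c}\mapsto-\langle b,z_T\rangle$ is a well-defined linear functional on $\{z_{T^c}:z\in\ker A\}$, of norm at most $\gamma$ with respect to $\ell_1$. By the Hahn–Banach theorem it is represented by a vector $b'$ with $\|b'\|_\infty\le\gamma$. The vector $g=(b,b')$ is orthogonal to $\ker A$. ∎

**Definition 2 (Restricted isometry property).** The matrix $A$ has the *$(K,\delta)$-RIP* if $\big|\|Az\|_2^2-\|z\|_2^2\big|\le\delta\|z\|_2^2$ for every $z$ with at most $K$ nonzero entries.

The following facts are needed only in Section 5. See [FR, Theorems 9.11 and 9.26], together with [DG] for the concentration of random projections.

**Lemma 2.** *Let $m<N$, let $A$ have independent $\mathcal N(0,1/m)$ entries, and set $\tilde A=\sqrt{N/m}\,(AA^\top)^{-1/2}A$.*

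*(a) If $0<\delta\le1/4$ and $m\ge C\delta^{-2}k\log(eN/k)$, then each of $A$ and $\tilde A$ has the $(3k+1,\delta)$-RIP with probability at least $1-2e^{-c\delta^2m}$.*

*(b) A fixed submatrix $A_T$ with $j$ columns satisfies $\|A_T\|\le1+(\sqrt j+t)/\sqrt m$ with probability at least $1-e^{-t^2/2}$, for every $t>0$.*

## 3 Support identification

### 3.1 The benchmark of $\ell_1$-minimization

Suppose that $A$ has the $(k,\gamma)$-NSP with $\gamma<1$, and let $z$ be the error of $\ell_1$-minimization. The classical proof, reproduced in [AFP, Lemma 1], gives $\sigma_k(z)_1\le2\sigma_k(x)_1/(1-\gamma)$. Applying the NSP once more yields
$$
\|z\|_\infty\le\frac{2\gamma}{1-\gamma}\,\sigma_k(x)_1. \tag{4}
$$
Remark 3 shows that this constant cannot be improved for $\ell_1$-minimization, even under the $(2k,\gamma)$-NSP. The decoder below has constant $\gamma$.

### 3.2 The midrange decoder and its properties

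**Definition 3 (Midrange decoder).** For a nonempty compact convex set $G\subset\mathcal R(A)$ and $y=Ax$, put
$$
M_G(y)=\frac12\Big(\max_{g\in G}\langle g,x\rangle+\min_{g\in G}\langle g,x\rangle\Big).
$$
This depends on $x$ only through $y$, since $\langle A^\top v,x\rangle=\langle v,y\rangle$. The *midrange decoder* $\Delta_{\lambda,\theta}$ has $i$-th coordinate $M_{G_i}(y)$, where
$$
G_i=\{g\in\mathcal R(A):\ g_i=1,\ \|g_{-i}\|_\infty\le\lambda,\ \|g_{-i}\|_q\le\theta\}.
$$
We write $\Delta_\lambda$ when the last constraint is omitted. Evaluating $\Delta_\lambda$ takes $2N$ linear programs.

Individual elements of $G_i$ are linear estimates of the kind used in [NNW, JN1], and midpoints are a classical device in optimal recovery [MR]. What we add is the following cancellation.

**Lemma 3.** *Let $J,S,E$ partition $\{1,\dots,N\}$. Let $G\subset\mathcal R(A)$ be compact and convex, with $g_J=b$ and $\|g_S\|_\infty\le\lambda$ for all $g\in G$. Assume that for each $s\in\{\pm1\}^S$ some $g\in G$ has $g_S=\lambda s$. Then, for every $x$,*
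$$
|M_G(Ax)-\langle b,x_J\rangle|\le\max_{g\in G}|\langle g_E,x_E\rangle|.
$$

*Proof.* Denote the right-hand side by $\varepsilon$. For $g\in G$,
$$
\langle g,x\rangle=\langle b,x_J\rangle+\langle g_S,x_S\rangle+\langle g_E,x_E\rangle .
$$
The middle term is at most $\lambda\|x_S\|_1$, and by assumption it attains this value on $G$. Hence the maximum of $\langle g,x\rangle$ is within $\varepsilon$ of $\langle b,x_J\rangle+\lambda\|x_S\|_1$. Likewise, the minimum is within $\varepsilon$ of $\langle b,x_J\rangle-\lambda\|x_S\|_1$. Averaging proves the claim. ∎

The resulting error bound for $x_i$ will not involve $x_i$ itself. This is what produces the function $\Theta_p$.

**Lemma 4.** *Let $x\in\mathcal S^p_{\eta,k,r}$, and suppose that*
$$
|\hat x_i-x_i|\le\theta\,\sigma_k(x_{-i})_p\qquad\text{for all } i. \tag{5}
$$
*If $r\ge\Theta_p(\theta)\eta$, then*
$$
S_r(x)=\{i:|\hat x_i|>r-\theta\eta\}, \tag{6}
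$$
*and $\hat x$ and $x$ have the same signs on this set.*

*Proof.* If $i\in S_r(x)$, then $\operatorname{sign}(x_i)\hat x_i>r-\theta\eta>0$. If $i\notin S_r(x)$, then $|x_i|^p+\sigma_k(x_{-i})_p^p\le\eta^p$, and Hölder's inequality gives
$$
|\hat x_i|\le|x_i|+\theta\sigma_k(x_{-i})_p\le\|(1,\theta)\|_q\,\eta\le r-\theta\eta. \qquad ∎
$$

To pass from signs to a point of the class, we use a variant of the correction step in [AFP, Section 5]. For a pattern $s\in\{-1,0,1\}^N$ whose support $\Lambda$ has at most $k$ elements, consider the convex program
$$
\max_{z,\ t\le2r}\ t\quad\text{subject to}\quad Az=y,\quad\|z_{\Lambda^c}\|_p\le\eta,\quad s_iz_i\ge t\ \ (i\in\Lambda). \tag{7}
$$
Call $s$ *accepted* if (7) has a feasible point with $t>r$. Since $\eta<r$, such a point satisfies $z\in\mathcal S^p_{\eta,k,r}\cap\mathcal F(y)$ and $S_r(z)=\Lambda$. The sign pattern of the large entries of $x$ is always accepted, as $z=x$ shows.

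**Theorem 1.** *Let $A$ have the $(k+1,\gamma)$-NSP with $0<\gamma\le1$. Let $y=Ax$ and $\hat x=\Delta_\gamma(y)$.*

*(i) For every $x\in\mathbb R^N$ and every $i$,*
$$
|\hat x_i-x_i|\le\gamma\,\sigma_k(x_{-i})_1\le\gamma\,\sigma_k(x)_1 .
$$

*(ii) Let $x\in\mathcal S^p_{\eta,k,r}$ and $r\ge r_*$. Then (6) holds with $\theta=\gamma\kappa_p$, and one instance of (7) returns a point $x^*$ with*
$$
x^*\in\mathcal S^p_{\eta,k,r}\cap\mathcal F(y),\qquad S_r(x^*)=S_r(x),\qquad\|(x-x^*)_{S_r(x)}\|_1\le2\gamma\kappa_p\eta .
$$

*Proof.* Fix $i$. Let $S$ index the $k$ largest entries of $x_{-i}$ in modulus, and let $E=(S\cup\{i\})^c$. For $s\in\{\pm1\}^S$, apply Lemma 1 on $\{i\}\cup S$ with the values $(1,\gamma s)$, which is allowed because $\gamma\le1$. We obtain $g\in\mathcal R(A)$ with
$$
g_i=1,\qquad g_S=\gamma s,\qquad\|g_{-i}\|_\infty\le\gamma.
$$
Thus Lemma 3 applies to $G_i$ with $J=\{i\}$. It gives $|\hat x_i-x_i|\le\gamma\|x_E\|_1$, which is (i).

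By (3), condition (5) holds with $\theta=\gamma\kappa_p$. Lemma 4 yields the support and signs of the large entries, and (7) then yields $x^*$. Finally, choose $T\supset S_r(x)$ with $\#T=k$. Since $x-x^*\in\ker A$,
$$
\|(x-x^*)_T\|_1\le\gamma\big(\|x_{T^c}\|_1+\|x^*_{T^c}\|_1\big)\le2\gamma\kappa_p\eta. \qquad ∎
$$

**Remark 1.**

(i) The vector $\hat x$ is computed without knowing $k$, $p$, $\eta$ or $r$. For rational data it is computed exactly in polynomial time.

(ii) Part (ii) does not require knowing the NSP constant. Run the decoder with the largest $\gamma'\le1$ for which $\Theta_p(\gamma'\kappa_p)\eta\le r$. If the hypotheses hold for some $\gamma$, then $\gamma\le\gamma'$, so they also hold for $\gamma'$.

### 3.3 Support stability for arbitrary gaps

Below $r_*$ the data may no longer determine the support. We can still damp the noise by applying Lemma 3 to blocks of coordinates. Set
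$$
D=\gamma\kappa_p\eta/r,\qquad h=\lfloor8D\rfloor+5 .
$$

**Algorithm 1.** If $h>k$, test all patterns with at most $k$ nonzero entries in (7). Otherwise proceed as follows.

1. For every $J$ with $\#J=h$ and every $b\in\{\pm1\}^J$, compute $\mu_{J,b}=M_G(y)$ for $G=\{g\in\mathcal R(A):g_J=b,\ \|g_{J^c}\|_\infty\le\gamma\}$.
2. Find $\tilde x$ such that $|\langle b,\tilde x_J\rangle-\mu_{J,b}|\le Dr$ for all these $J$ and $b$.
3. Put $\tilde s_i=\operatorname{sign}(\tilde x_i)$ if $|\tilde x_i|>r/2$, and $\tilde s_i=0$ otherwise.
4. Test in (7) all patterns that have at most $k$ nonzero entries and differ from $\tilde s$ in fewer than $h$ positions.

In either case, return the solution $x^*$ of (7) for an accepted pattern.

**Theorem 2.** *Let $A$ have the $(2k,\gamma)$-NSP with $0<\gamma\le1$. Let $r>\eta>0$, $x\in\mathcal S^p_{\eta,k,r}$ and $y=Ax$. Algorithm 1 has cost $N^{O(1+D)}$ and returns a point $x^*\in\mathcal S^p_{\eta,k,r}\cap\mathcal F(y)$. The number $d=\#(S_r(x)\triangle S_r(x^*))$ satisfies*
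$$
d<\min\Big\{\frac{2\gamma\kappa_p\eta}{r-\eta},\ 2+4D\Big\}. \tag{8}
$$
*Moreover, $d=0$ if $r\ge r_*$, and $d\le1$ if $p=1$.*

*Proof.* There are at most $(2N)^h$ pairs $(J,b)$ and at most $(2N+1)^h$ patterns to test, which gives the cost.

Let $u$ agree with $x$ on $S_r(x)$ and vanish elsewhere. To see that the algorithm succeeds, it suffices to show that $\operatorname{sign}(u)$ is tested. This is clear if $h>k$, so let $h\le k$.

Given $J$, let $S$ index the $k$ largest entries of $x_{J^c}$ in modulus. Lemma 1, applied on $J\cup S$ with the values $(b,\gamma s)$, verifies the hypothesis of Lemma 3. Hence
$$
|\mu_{J,b}-\langle b,x_J\rangle|\le\gamma\sigma_k(x_{J^c})_1\le\gamma\kappa_p\eta=Dr .
$$
So step 2 is feasible, and every solution satisfies $\|(\tilde x-x)_J\|_1\le2Dr$ whenever $\#J=h$.

If $\tilde s_i\ne\operatorname{sign}(u_i)$, then $|\tilde x_i-u_i|>r/2$. If this happened on a set $J$ of size $h$, we would have
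$$
\frac{hr}2<\|(\tilde x-x)_J\|_1+\|(x-u)_J\|_1\le2Dr+\sqrt h\,\eta\le2Dr+\Big(\frac h4+1\Big)r .
$$
This gives $h<8D+4$, a contradiction. Thus $\operatorname{sign}(u)$ is tested in step 4.

It remains to bound $d$, and we may assume $d\ge1$. Write $\Lambda=S_r(x)$ and $\Lambda^*=S_r(x^*)$, and choose $T\supset\Lambda\cup\Lambda^*$ with $\#T=2k$. By the triangle inequality and the NSP,
$$
\begin{aligned}
dr&<\|(x-x^*)_T\|_1+\|x_{\Lambda^*\setminus\Lambda}\|_1+\|x^*_{\Lambda\setminus\Lambda^*}\|_1\\
&\le\big(\|x_{\Lambda^*\setminus\Lambda}\|_1+\gamma\|x_{T^c}\|_1\big)+\big(\|x^*_{\Lambda\setminus\Lambda^*}\|_1+\gamma\|x^*_{T^c}\|_1\big).
\end{aligned}
$$
For $p=1$ each bracket is at most $\eta$, so $d<2$. For general $p$, the small entries of each vector have Euclidean norm at most $\eta$. Therefore
$$
dr<2\gamma\kappa_p\eta+\min\{d,\sqrt{2d}\}\,\eta .
$$
Both bounds in (8) follow, the second because $\sqrt{2d}\le d/2+1$ and $\eta<r$. Finally, if $r\ge r_*$, Theorem 1 reads both supports from the same vector $\Delta_\gamma(y)$, so they coincide. ∎

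**Remark 2.** Since $d$ is an integer, (8) implies (1). Unlike (1), it stays bounded as $r\downarrow\eta$. The cost is polynomial whenever $r$ is at least a fixed fraction of $r_S$. For $p=1$ we have $D<1$, so the cost is polynomial for every $r>\eta$. Whenever the data determine $S_r(x)$ within the class, Algorithm 1 finds it.

### 3.4 Necessity of the gap condition

**Lemma 5.** *Suppose that $z\in\ker A$ has $z_i=\vartheta>0$ and $\|z_{-i}\|_p\le1$. If $\eta<r<\Theta_p(\vartheta)\eta$, then there are $x,x'\in\mathcal S^p_{\eta,1,r}$ with $Ax=Ax'$, $S_r(x)=\{i\}$ and $S_r(x')=\emptyset$.*

*Proof.* Choose $a,b\ge0$ with $a^p+b^p=1$ and $a+b\vartheta=\|(1,\vartheta)\|_q$. Set
$$
x'_i=a\eta,\qquad x'_{-i}=-b\eta z_{-i},\qquad x=x'+(1+b)\eta z.
$$
Then $\|x'\|_p\le\eta$, $x_{-i}=\eta z_{-i}$, and $x_i=\Theta_p(\vartheta)\eta>r$. ∎

**Theorem 3.** *Let $0<\gamma\le1$, $\varepsilon\ge0$ and $r>\eta>0$, and assume that*
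$$
\beta:=\gamma-\frac{4k}{N-k}-4\varepsilon>0 .
$$
*For each $1\le d\le k$ there is a matrix $A^{(d)}$ with $N$ columns and the $(2k,\gamma)$-NSP such that the following statements hold. If $\varepsilon>0$, it has $O(\varepsilon^{-2}k\log(eN/k))$ rows.*

*(i) If $r<\Theta_p(\beta\kappa_p)\eta$, no decoder identifies $S_r(x)$ from $A^{(1)}x$ for all $x\in\mathcal S^p_{\eta,k,r}$.*

*(ii) If $\beta'<\beta$, no decoder $\Delta$ satisfies $\|\Delta(A^{(1)}x)-x\|_\infty\le\beta'\sigma_k(x)_1$ for all $x$.*

*(iii) If $d<2\beta\kappa_p\eta/r$, there are $x,x'\in\mathcal S^p_{\eta,k,r}$ with $A^{(d)}x=A^{(d)}x'$ and $\#(S_r(x)\triangle S_r(x'))=d$.*

*Proof.* Put $n=N-d$. Let $W\subset\mathbb R^n$ be a subspace orthogonal to the all-ones vector $\mathbf 1_n$, such that $\|w_T\|_1\le\varepsilon\|w\|_1$ for $w\in W$ and $\#T\le2k$.

For $\varepsilon=0$ take $W=\{0\}$. For $\varepsilon>0$, codimension $O(\varepsilon^{-2}k\log(eN/k))$ suffices. Indeed, the Kashin–Garnaev–Gluskin theorem [FR, Chapter 10] gives subspaces of codimension $j$ on which $\|w\|_2\le C\sqrt{\log(en/j)/j}\,\|w\|_1$, and we have $\|w_T\|_1\le\sqrt{2k}\|w\|_2$.

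Choose $A^{(d)}$ of full row rank with kernel
$$
\Big\{(v,u)=\Big(\frac{\beta nt}{d}\mathbf 1_d,\ t\mathbf 1_n+w\Big):\ t\in\mathbb R,\ w\in W\Big\}.
$$
For $z=(v,u)$ in this space, $n|t|=|\sum_ju_j|\le\|u\|_1$. Hence $\|v\|_1\le\beta\|u\|_1$ and $\|w\|_1\le2\|u\|_1$. Any $2k$ entries of $u$ therefore have $\ell_1$-norm at most $\varepsilon'\|u\|_1$, where $\varepsilon'=2k/(N-k)+2\varepsilon$. Since $\beta=\gamma-2\varepsilon'$, every $T$ with $\#T\le2k$ satisfies
$$
\|z_T\|_1\le(\gamma-\varepsilon')\|u\|_1\le\gamma(1-\varepsilon')\|u\|_1\le\gamma\|z_{T^c}\|_1 .
$$
This is the NSP.

Let $f=n^{-1/p}\mathbf 1_n$ and $\vartheta=\beta n^{1/q}\ge\beta\kappa_p$. Then $\|f\|_p=1$, and the kernel contains $(\vartheta d^{-1}\mathbf 1_d,f)$. For $d=1$, Lemma 5 gives (i).

For (ii), the two vectors $\pm(\beta,n^{-1}\mathbf 1_n)$ have zero measurements and satisfy $\sigma_k(\cdot)_1\le1$. Any decoder has error at least $\beta$ on one of them.

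For (iii), take $x=(2\eta\vartheta d^{-1}\mathbf 1_d,\ \eta f)$ and $x'=(0,-\eta f)$. ∎

Thus both $r_*$ and the constant $\gamma$ in Theorem 1 are optimal as $k/(\gamma N)\to0$, even among decoders of unlimited cost. In particular, the leading term $2\gamma\kappa_p\eta$ that $r_*$ and $r_S$ share for large $\gamma\kappa_p$ is unavoidable. So is the linear growth in $D$ in (8).

**Remark 3.** Let $\gamma<1$, $\varepsilon=0$ and $d=1$, so that the kernel is spanned by $z=(\beta n,\mathbf 1_n)$. Let $j=\lfloor(1-\beta)n/2\rfloor+1$ and $x=(\beta n,\mathbf 1_j,0)$. The function
$$
\|x-tz\|_1=(\beta n+j)|1-t|+(n-j)|t|
$$
has its unique minimum at $t=1$. So $\ell_1$-minimization sets the first entry of $x$ to zero. As $N\to\infty$ with $k$ fixed, the ratio of that entry to the noise level $j$ tends to $2\gamma/(1-\gamma)$, which is unbounded as $\gamma\to1$. For $p=1$, Theorem 1 succeeds as soon as this ratio exceeds $1+\gamma$.

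## 4 The complexity of noise damping

We now show that the cost in Theorem 2 has the right exponent when $p>1$. The lower bound holds even if the decoder may double the noise level.

Fix rational numbers $p\in(1,2]$ and $\gamma\in(0,1]$. In the *damping problem*, the input consists of rational $A,y,\eta,r$ with $r>\eta>0$, and an integer $k$. It is promised that $A$ has the $(2k,\gamma)$-NSP and that $y\in A\,\mathcal S^p_{\eta,k,r}$. The task is to find $z\in\mathcal F(y)$ with $\sigma_k(z)_p\le2\eta$.

**Theorem 4.** *The damping problem has no polynomial-time algorithm unless $\mathrm P=\mathrm{NP}$. Under the Exponential Time Hypothesis there is $c=c(p,\gamma)>0$ with the following property. For every sufficiently large $D_0$, no algorithm solves all instances with $D\le D_0$ in time $O(L^{cD_0})$, where $L$ is the input length.*

*Proof.* We reduce from positive 1-in-3-SAT. Given a $0/1$ matrix $H$ with $\nu$ columns and distinct rows, each containing three ones, one must decide whether $H\xi=\mathbf 1$ has a solution $\xi\in\{0,1\}^\nu$. This problem is NP-complete [S]. Under the Exponential Time Hypothesis it cannot be solved in time $O(2^{c_0\nu})$ for some $c_0>0$, by the sparsification lemma [IPZ] and the standard linear-size reduction from 3-SAT.

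*A sparse system.* This step follows the usual exact-cover approach to sparse approximation [N]. Given $k\le\nu$, split the variables into $k$ nonempty groups of size at most $\lceil\nu/k\rceil$. For each group $j$ and each $\alpha\in\{0,1\}^\nu$ supported in that group, form the column $(e_j,H\alpha)$, where $e_j\in\mathbb R^k$. These columns make up a matrix $B$ with entries in $\{0,1,2,3\}$ and with $n\le k2^{\lceil\nu/k\rceil}$ columns. A solution $\xi$ gives a vector $v^0\in\{0,1\}^n$ with $k$ ones and $Bv^0=\mathbf 1$.

Conversely, suppose that $Bv=\mathbf 1$ and $\sigma_k(v)_1<1/6$. Let $T$ index the $k$ largest entries of $v$ in modulus, and let $\chi_T$ be its indicator vector. The entries of $v$ in each group sum to one, so $T$ meets each group exactly once, and $\|v-\chi_T\|_1\le2\sigma_k(v)_1<1/3$. Thus the integer vector $B\chi_T-\mathbf 1$ has all entries smaller than one in modulus, and so vanishes. Hence $T$ encodes a solution $\xi$.

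*Enforcing the NSP.* Let $Q\in\{\pm1\}^{R\times n}$ be such that a uniformly chosen row has unbiased, 4-wise independent entries. Such a matrix with $O(n^2)$ rows can be built in polynomial time [ABI]. By stacking copies, we arrange that
$$
(300nk/\gamma)^q\le R=O\big((300nk/\gamma)^q\big).
$$
We have $\|Qv\|_2^2=R\|v\|_2^2$ and $\|Qv\|_4^4\le3R\|v\|_2^4$. Hölder's inequality gives
$$
\|Qv\|_1\ge R\|v\|_2/\sqrt3,\qquad\|Qv\|_p\le R^{1/p}\|v\|_2,\qquad\|Qv\|_\infty\le\sqrt n\,\|v\|_2 .
$$
Put $a=\lceil\sqrt k\rceil$, so that $a^2\le2k$, and put $\tau=12a/(\gamma R)$. Define an instance in dimension $N=n+R$ by
$$
A(v,w)=(Bv,\ w-\tau Qv),\qquad y=(\mathbf 1,0),\qquad r=\frac12,\qquad\eta=\frac{24k}{\gamma\lfloor R^{1/q}\rfloor}.
$$
The choice of $R$ ensures that $2k\tau\sqrt n\le1$ and $2n\eta<1/6$. Since $N\le2R$, it also gives $D\le70k$.

Every $z\in\ker A$ has the form $(v,\tau Qv)$. For $\#T\le2k$,
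$$
\|z_T\|_1\le(\sqrt{2k}+2k\tau\sqrt n)\|v\|_2\le3a\|v\|_2\le\frac\gamma2\,\tau\|Qv\|_1\le\frac\gamma2\|z\|_1 .
$$
As $\gamma\le1$, this implies the $(2k,\gamma)$-NSP.

*Conclusion.* Suppose the formula is satisfiable. Then $x=(v^0,\tau Qv^0)$ belongs to $\mathcal S^p_{\eta,k,r}\cap\mathcal F(y)$, because $\tau R^{1/p}\sqrt k\le\eta$. Any valid output $(v,w)$ has $Bv=\mathbf 1$ and $\sigma_k(v)_1\le2n\eta<1/6$, so it reveals a solution $\xi$. We can therefore decide satisfiability by running the algorithm up to its time bound and checking the resulting assignment.

For $k=\nu$ the reduction is polynomial, which proves the first claim.

For the second claim, fix $k=\lfloor D_0/70\rfloor\ge1$. For large $\nu$, the input length and the construction time are at most $2^{C_1\nu/k}$, where $C_1$ depends only on $p$ and $\gamma$. Since $D_0\le140k$, the total time is $O(2^{C_1\nu/k}+2^{140cC_1\nu})$ up to factors polynomial in $\nu$. This is impossible if $140cC_1<c_0$ and $k>C_1/c_0$. ∎

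## 5 Gaussian encoders

Theorem 3 concerns the worst matrix with a given NSP constant. For better matrices, the $\ell_q$-constraint in Definition 3 reduces the gap further. We construct the required dual vectors by the iteration of Candès and Tao [CT, Lemma 2.2].

**Lemma 6.** *Let $A$ have the $(3k+1,\delta)$-RIP with $0<\delta\le1/4$, and set $\lambda=2\delta/\sqrt k$. For every $i$, every $S\not\ni i$ with $\#S\le k$, and every $s\in\{\pm1\}^S$, there is $g=A^\top v$ with*
$$
g_i=1,\qquad g_S=\lambda s,\qquad\|g_{-i}\|_\infty\le\lambda,\qquad\|v\|_2\le1+3\delta .
$$

*Proof.* Put $T=S\cup\{i\}$ and $b^0=e_i+\lambda s$, with $s$ extended by zero. Then $\|b^0\|_2^2\le1+4\delta^2\le1+\delta$. Recursively split
$$
(I-A^\top A)b^t=b^{t+1}+w^t,
$$
where $b^{t+1}$ keeps the entries in $T$ and the $k$ largest entries in modulus outside $T$.

The vectors $b^t$ and $b^{t+1}$ are supported in a common set of size at most $3k+1$, so the RIP gives $\|b^{t+1}\|_2\le\delta\|b^t\|_2$. Also, $w^t_T=0$ and $\|w^t\|_\infty\le\|b^{t+1}\|_2/\sqrt k$.

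Let $v=A\sum_{t\ge0}b^t$. By telescoping, $g=b^0-\sum_{t\ge0}w^t$. Hence $g_T=b^0_T$, and
$$
\|g_{T^c}\|_\infty\le\frac{\delta\sqrt{1+\delta}}{(1-\delta)\sqrt k}\le\lambda,\qquad\|v\|_2\le\frac{1+\delta}{1-\delta}\le1+3\delta. \qquad ∎
$$

**Theorem 5.** *Let $m<N$ and $\omega=(N-1)^{1/q-1/2}\sqrt{N/m-1}$.*

*(i) If $\eta<r<\Theta_p(\omega)\eta$, then for no $A\in\mathbb R^{m\times N}$ does $Ax$ determine $S_r(x)$ on $\mathcal S^p_{\eta,k,r}$.*

*(ii) Let $A$ be Gaussian and $Ck\log(eN/k)\le m\le N/2$. For a suitable $\lambda=\lambda(m,N)$, with probability at least $1-4e^{-cm}$, the estimate $\hat x=\Delta_{\lambda,\theta}(Ax)$ satisfies (5) for all $x$, where*
$$
\theta=C\sqrt{\min\{q,\log(eN/m)\}}\ \omega .
$$

*(iii) Let $A$ be Gaussian, $p=2$, $0<\delta\le1/4$ and $m\ge C\delta^{-2}k\log(eN/k)$. With probability at least $1-2e^{-c\delta^2m}$, the same conclusion holds with $\lambda=2\delta/\sqrt k$ and $\theta^2=(1+3\delta)^2N/m-1$.*

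*In (ii) and (iii), Lemma 4 and program (7) identify the support and damp the noise whenever $r\ge\Theta_p(\theta)\eta$.*

*Proof.* (i) We use the trace argument familiar from [CDD]. Let $P$ be the orthogonal projection onto $\mathcal R(A)$, and choose $i$ with $\pi:=P_{ii}\le m/N$. The kernel vector $z=e_i-Pe_i$ has $z_i=1-\pi$ and $\|z_{-i}\|_2^2=\pi(1-\pi)$. Hence
$$
\|z_{-i}\|_p\le(N-1)^{1/2-1/q}\sqrt{\pi(1-\pi)}\le z_i/\omega .
$$
Rescale $z$ and apply Lemma 5.

For (ii) and (iii), it suffices to show that the vectors of Lemma 6 satisfy $\|g_{-i}\|_q\le\theta$. They then belong to $G_i$, and Lemma 3 with Hölder's inequality gives (5).

(iii) Apply Lemmas 2(a) and 6 to $\tilde A$, which has the same row space as $A$ and has norm $\sqrt{N/m}$. We obtain $1+\|g_{-i}\|_2^2\le(1+3\delta)^2N/m$.

(ii) Write $L_j=\log(eN/j)$. Let $C_0$ be large enough that Lemma 2(a) applies with $\delta=1/4$ whenever $C_0kL_k\le m$. Increasing $k$ only strengthens (5), so we take the largest $k\le N$ with this property and put $\lambda=1/(2\sqrt k)$. Then $m<C_0jL_j$ for all $k<j\le N$.

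Apply Lemma 2(b) with $t=2\sqrt{jL_j}$ to each of the at most $e^{jL_j}$ sets of size $j>k$. Outside an event of probability at most $\sum_{j>k}e^{-jL_j}\le2e^{-m/(2C_0)}$, we have
$$
\|A_T\|\le C\sqrt{jL_j/m}\qquad\text{whenever }\#T=j>k .
$$
Since $g=A^\top v$ with $\|v\|_2\le2$, the $j$-th largest modulus in $g_{-i}$ is at most $C\sqrt{L_j/m}$ for $j>k$. In addition, all entries of $g_{-i}$ are bounded by $\lambda\le\sqrt{C_0L_{k+1}/m}$. So for every $j$, the $j$-th largest modulus is at most $C\sqrt{\min\{L_j,L_{k+1}\}/m}$.

For finite $q$,
$$
\Big(\frac1N\sum_{j=1}^NL_j^{q/2}\Big)^{1/q}\le\Big(\int_0^1\log^{q/2}(e/t)\,dt\Big)^{1/q}\le C\sqrt q .
$$
Moreover, $L_{k+1}\le\log(eN/m)+\log(C_0L_{k+1})$, which implies $L_{k+1}\le C\log(eN/m)$. Consequently,
$$
\|g_{-i}\|_q\le C\sqrt{\min\{q,\log(eN/m)\}}\ N^{1/q}/\sqrt m .
$$
The claim follows because $N^{1/q}/\sqrt m\le\sqrt2\,\omega$ when $m\le N/2$. ∎

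**Remark 4.**

(i) For $p=2$ and $k\log(eN/k)=o(m)$, the smallest ratio $r/\eta$ that permits support identification, over all encoders and decoders, is
$$
(1+o(1))\Big(\sqrt{N/m}+\sqrt{N/m-1}\Big).
$$
The midrange decoder attains it with $2N$ convex programs.

(ii) For fixed $1<p\le2$, in the range of Theorem 5(ii), the optimal value of $r/\eta-1$ has order $N^{1/q}/\sqrt m$.

(iii) For $p=1$, the upper bound in Theorem 5(ii) is essentially the rate of [NNW, Corollary 6]. A factor $\sqrt{\log(eN/m)}$ separates it from the lower bound in Theorem 5(i), and we do not close this gap.

## References

[ABI] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7 (1986).

[AE] E. Arias-Castro, Y. C. Eldar. Noise folding in compressed sensing. *IEEE Signal Process. Lett.* 18 (2011).

[AFP] M. Artina, M. Fornasier, S. Peter. Damping noise-folding and enhanced support recovery in compressed sensing. Extended technical report, arXiv:1307.5725. Journal version: *IEEE Trans. Signal Process.* 63 (2015). Numbering refers to the report.

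[CDD] A. Cohen, W. Dahmen, R. DeVore. Compressed sensing and best $k$-term approximation. *J. Amer. Math. Soc.* 22 (2009).

[CLTZ] Z. Chen, J. Li, K. Tian, Y. Zhu. Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.

[CT] E. Candès, T. Tao. Decoding by linear programming. *IEEE Trans. Inform. Theory* 51 (2005).

[DG] S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures Algorithms* 22 (2003).

[FR] S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.

[GN] M. Grasmair, V. Naumova. Conditions on optimal support recovery in unmixing problems by means of multi-penalty regularization. arXiv:1601.01461.

[IPZ] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63 (2001).

[JN1] A. Juditsky, A. Nemirovski. Accuracy guarantees for $\ell_1$-recovery. arXiv:1008.3651.

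[JN2] A. Juditsky, A. Nemirovski. Recovering linear images of sparse signals from indirect observations. arXiv:2609.06182.

[KMN] Ž. Kereta, J. Maly, V. Naumova. Computational approaches to non-convex, sparsity-inducing multi-penalty regularization. arXiv:1908.02503.

[MR] C. A. Micchelli, T. J. Rivlin. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, Plenum, 1977.

[N] B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM J. Comput.* 24 (1995).

[NNW] J. Nelson, H. L. Nguyễn, D. P. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. arXiv:1206.5725.

[NP] V. Naumova, S. Peter. Minimization of multi-penalty functionals by alternating iterative thresholding and optimal parameter choices. arXiv:1403.6718.

[S] T. J. Schaefer. The complexity of satisfiability problems. *Proc. 10th ACM STOC*, 1978.
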